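# Solution selection and divergence in stochastic gradient methods based on a sample variance test

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

On a solvable smooth convex problem, the stochastic gradient method with a small constant learning rate converges if its gradient estimates are unbiased and have summable variances. The algorithm LISA imitates this hypothesis by redrawing a larger mini batch until the estimated variance is below a tolerance $\varepsilon_k$. We show that the redrawing changes the limit of the method. We assume sampling with replacement and nondecreasing, uncapped mini batch sizes. Let the components be convex, let $\varepsilon_k=\varepsilon_0(k+1)^{-a}$ with $1<a\le2$, and suppose that the third moment vector $v$ of the component gradients at the optimum is nonzero. From any starting point, the iterates then approach the solutions that maximize $v^Tx$, provided these form a nonempty bounded set. If there is no such solution, the iterates are unbounded. For additive noise and $a<2$, the accumulated bias grows like $\log^2k$, with an explicit constant. Convergence is restored by taking $a>2$, or by freezing the tolerance on dyadic blocks. Finally, for $1<a<2$ and sufficiently large finite data sets, the worst-case expected optimality gap after $K$ iterations is at least of order $K^{1-a}$, against $O(1/K)$ for the averaged unbiased method.

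**KEYWORDS** Stochastic gradient methods; mini batch size selection; selection bias; implicit regularization; lower bounds

## 1. Introduction

We study the finite-sum problem

$$\min_{x\in\mathbb R^d}F(x)\equiv\frac1N\sum_{i=1}^Nf_i(x),\tag{1}$$

where every $\nabla f_i$ is $L$-Lipschitz continuous and $F^*=\inf F$ is finite. The solution set is denoted by $X^*$. The mini batch stochastic gradient (SG) method with constant learning rate is

$$x^{(k+1)}=x^{(k)}-\alpha g^{(k)},\qquad g^{(k)}=\nabla F(x^{(k)})+e_k.\tag{2}$$

Franchini, Porta, Ruggiero, Trombini and Zanni [1] analyse it under the hypotheses

$$\mathbb E_k[e_k]=0,\qquad\mathbb E_k\|e_k\|^2\le\varepsilon_k,\qquad\sum_k\varepsilon_k<\infty,\tag{3}$$

where $\mathbb E_k$ is the expectation given the history before iteration $k$. They prove that $\nabla F(x^{(k)})\to0$ almost surely (a.s.) if $\alpha<2/L$ [1, Theorem 2.2]. They also prove that the iterates converge a.s. to a solution if $F$ is convex, $X^*\ne\emptyset$ and $\alpha<1/L$ [1, Theorem 2.3]. Their algorithm LISA replaces (3) by a test on the sample variance of the mini batch.

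We ask how far the two theorems extend to the method that actually performs this test. The first one extends. The second one fails, even when the line search of LISA never intervenes. The test tends to discard mini batches containing unusually large gradients. The resulting bias vanishes asymptotically, but it need not be summable, and it can decide which solution is reached. Section 2 determines its direction and size. Section 3 gives examples and a lower bound on the optimality gap.

## 2. Mini batch size selection by a sample variance test

### 2.1. The test and earlier work

Sample variances are used to choose mini batch sizes in [2,3]. The test considered here comes from [4], whose correction [5] strengthens the hypothesis on $\{\varepsilon_k\}$. It is classical that a sample mean and a sample variance are correlated through the third moment. Moreover, [6] shows that sampling until a test is passed cannot in general guarantee a relative variance bound, and considers the bias of such a procedure at a single iterate. A different bias, caused by a line search on the current sample, is studied in [7]. I am not aware of earlier results on the bias accumulated by a variance test or on the limit that it selects.

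---

**Algorithm 1 – SG with a sample variance test**

Given $x^{(0)}$, $\alpha>0$, an integer $N_0\ge2$ and deterministic tolerances $\varepsilon_k>0$.

For $k=0,1,2,\ldots$, set $n=N_k$ and proceed as follows.

*Step 1.* Draw $i_1,\ldots,i_n$ independently and uniformly from $\{1,\ldots,N\}$. Compute

$$g=\frac1n\sum_{j=1}^n\nabla f_{i_j}(x^{(k)}),\qquad S=\frac1{n-1}\sum_{j=1}^n\|\nabla f_{i_j}(x^{(k)})-g\|^2.$$

If $S/n>\varepsilon_k$, discard the sample, set $n=\lceil S/\varepsilon_k\rceil$ and repeat Step 1.

*Step 2.* Set $g^{(k)}=g$, $N_{k+1}=n$ and $x^{(k+1)}=x^{(k)}-\alpha g^{(k)}$.

---

For $\alpha\le1/L$ the line search of LISA always accepts the value $\alpha$. Algorithm 1 is then LISA with this trial learning rate, under three conventions: sampling is with replacement, sizes are rounded up and carried over, and sizes are not capped at $N$. The cap is restored in Sections 3.2 and 3.3.

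Let $\xi_i(x)=\nabla f_i(x)-\nabla F(x)$ and, omitting the argument $x$, put

$$\sigma^2=\frac1N\sum_i\|\xi_i\|^2,\quad Y_i=\|\xi_i\|^2-\sigma^2,\quad\tau^2=\frac1N\sum_iY_i^2,\quad v(x)=\frac1N\sum_iY_i\xi_i.$$

We write $\sigma_k,\tau_k,v_k$ for the values at $x^{(k)}$, and $T=I-\alpha\nabla F$. Let $p\ge1/N$ be the least relative frequency of a function in the list $f_1,\ldots,f_N$.

An execution of Step 1 is called a *trial*. For a trial of size $n$, define

$$m=g-\nabla F(x^{(k)}),\qquad D=S-\sigma_k^2,\qquad u=n\varepsilon_k-\sigma_k^2.$$

We call $u$ the *slack*, and denote by $u_k$ the slack of the first trial of iteration $k$. A trial is rejected exactly when $D>u$, and the next slack then lies in $[D,D+\varepsilon_k)$. Given the history before the trial, $\mathbb Em=0$, $\mathbb ED=0$ and $\mathbb E\|m\|^2=\sigma_k^2/n$. If $\bar Y$ is the sample mean of the $Y_{i_j}$, then

$$D=\bar Y-\|m\|^2+S/n,\qquad\mathbb E|D-\bar Y|\le2\sigma_k^2/n.\tag{4}$$

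Since $\|\xi_i\|^2\le\sigma^2/p$, we have $S\le2\sigma_k^2/p$. Thus the possible sizes in iteration $k$ satisfy

$$N_k\le n\le\max\{N_k,\lceil2\sigma_k^2/(p\varepsilon_k)\rceil\}.\tag{5}$$

### 2.2. Properties which survive the test

We first recall the Robbins–Siegmund lemma.

**Lemma 2.1 ([8]):** *Let $W_k,A_k,B_k,C_k$ be nonnegative adapted random variables with $\mathbb E_kW_{k+1}\le(1+A_k)W_k+B_k-C_k$. Almost surely on the event $\sum_k(A_k+B_k)<\infty$, the sequence $W_k$ converges and $\sum_kC_k<\infty$.*

It suffices that the inequality hold for all large $k$ on the event considered, since its defect can be added to $B_k$. We also use the conditional Borel–Cantelli lemma. If $X_k\ge0$ is known after iteration $k$, then $\sum\mathbb E_kX_k<\infty$ implies $\sum X_k<\infty$ a.s., and the converse holds when $X_k\le1$.

Call a trial *undersized* if $n\varepsilon_k<\sigma_k^2/2$.

**Lemma 2.2:** *There are constants $A,C$, depending only on $p$ and $d$, with the following properties.*

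*(a) The conditional expected number of trials in any iteration is at most $C$.*

*(b) The expected total number of accepted undersized trials is at most $C$.*

*(c) For $k\ge2$, with conditional probability at least $1-Ck^{-2}$, all trials of iteration $k$ satisfy*

$$\|m\|\le A\sigma_k\sqrt{(\log k)/n},\qquad|\bar Y|\le A\sigma_k^2\sqrt{(\log k)/n}.$$

*In particular, $\|e_k\|=O(\sqrt{\varepsilon_k\log k})$ a.s.*

**Proof:** The variable $D$ is a sum of functions of at most two draws. For such functions on a finite product space whose factors have atoms of mass at least $p$, hypercontractivity gives $\|D\|_4\le C_p\|D\|_2$ [9, Chapter 10]. Hölder's inequality then gives $\|D\|_1\ge C_p^{-2}\|D\|_2$. Since $\mathbb ED^+=\mathbb ED^-=\|D\|_1/2$, the Cauchy–Schwarz inequality yields

$$\mathbb P(D\ge0)\ge c,\qquad\mathbb P(D\le0)\ge c,$$

with $c>0$ depending only on $p$.

A trial with $D\ge0$ is either accepted or followed by a trial with nonnegative slack. The latter is accepted if its own $D$ is nonpositive. Hence the iteration ends within the next two trials with probability at least $c^2$, which proves (a).

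An undersized trial is rejected with probability at least $c$, and at most one trial of each size is ever rejected. So the expected number of undersized trials of size $n$ is at most $1/c$. If every distinct component is drawn at least half as often as expected, then $S\ge\sigma_k^2/2$. By Chernoff's bound, an undersized trial is therefore accepted with probability at most $p^{-1}e^{-pn/8}$. Summing over $n$ proves (b).

Part (c) follows from Hoeffding's inequality and (a). The last assertion follows from (b), (c) and the Borel–Cantelli lemma. ■

By (a), when we take the expectation of a sum over the trials of an iteration, each term can be replaced by its expectation given the history before that trial. We use this form of Wald's identity throughout.

**Theorem 2.3:** *Let $\{x^{(k)}\}$ be generated by Algorithm 1 with $\alpha<2/L$ and $\sum\varepsilon_k<\infty$. Then $\nabla F(x^{(k)})\to0$ a.s. If $F$ is convex and $X^*\neq\emptyset$, then $F(x^{(k)})\to F^*$ a.s. If moreover $\sum\sqrt{\varepsilon_k}<\infty$, the iterates converge a.s. to a solution.*

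**Proof:** A trial which is not undersized has $\mathbb E\|m\|^2\le2\varepsilon_k$. By Lemma 2.2(a,b), $\sum\|e_k\|^2<\infty$ a.s. Likewise, $\sum\|e_k\|<\infty$ a.s. when $\sum\sqrt{\varepsilon_k}<\infty$.

The descent lemma and Young's inequality give

$$F(x^{(k+1)})\le F(x^{(k)})-c\|\nabla F(x^{(k)})\|^2+C\|e_k\|^2$$

with $c>0$. Thus $F(x^{(k)})$ converges and $\sum\|\nabla F(x^{(k)})\|^2<\infty$.

In the convex case $T$ is nonexpansive, so for every $x^*\in X^*$,

$$\|x^{(k+1)}-x^*\|\le\|x^{(k)}-x^*\|+\alpha\|e_k\|.\tag{6}$$

Hence $\|x^{(k)}-x^*\|=O(\sqrt k)$. Since $\liminf\sqrt k\|\nabla F(x^{(k)})\|=0$, convexity shows that the limit of $F(x^{(k)})$ is $F^*$.

If $\sum\|e_k\|<\infty$, then (6) shows that the distance to every solution converges. The iterates have a limit point, which is a solution, so they converge to it. ■

### 2.3. The bias of the accepted gradient

For a trial with slack $u$, set

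$$\lambda=\mathbb E[D\,\mathbf 1_{D>u}],\qquad\mu=\mathbb E(D-u)^+.$$

Since $\mathbb ED=0$, we have $\lambda\ge0$. Also $\mu=\lambda-u\,\mathbb P(D>u)\le\lambda+u^-$. Summing over the trials of iteration $k$, define

$$\Lambda_k=\mathbb E_k\sum\lambda,\qquad M_k=\mathbb E_k\sum\mu,\qquad\Delta_k=(N_{k+1}-N_k)\varepsilon_k.$$

The quantity $\Lambda_k$ will measure the bias, and $M_k$ measures the growth of the mini batch. A rejection increases the slack by $D-u$, up to a rounding error below $\varepsilon_k$. Therefore

$$\mathbb E_k\Delta_k=M_k+O(\varepsilon_k),\qquad M_k\le\Lambda_k+Cu_k^-,\qquad\Delta_k\le u_k^-+\max|D|+\varepsilon_k,\tag{7}$$

where the maximum is over the trials of iteration $k$.

Suppose that $u_k<0$ and $s\ge\varepsilon_k$. If the first trial has $0<D\le s$, it is followed by a trial with slack in $(0,2s]$, for which $\lambda\ge2s\,\mathbb P(D>2s)$. Thus

$$u_k<0\quad\Longrightarrow\quad\Lambda_k\ge2s\,\min_n\mathbb P(0<D\le s)\,\min_n\mathbb P(D>2s),\tag{8}$$

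where $n$ ranges over (5).

Let $\phi$ and $Q$ be the standard normal density and tail function, and let $\psi(z)=\phi(z)-zQ(z)$. The function $\psi$ is positive and decreasing, and $\phi(z)/\psi(z)\sim z^2$ as $z\to+\infty$.

**Lemma 2.4:** *Suppose that $\max_i\|\xi_i\|\le G$ and $\tau\ge\underline\tau>0$ at the current point $x$. Put $z=u\sqrt n/\tau$. Uniformly in $u$, with constants depending only on $G,\underline\tau,d$,*

$$\mathbb P(D>u)=Q(z)+O(n^{-1/2}\log n).$$

*Moreover, up to errors $O(n^{-1}\log^2n)$,*

$$\lambda=\frac{\tau}{\sqrt n}\phi(z),\qquad\mu=\frac{\tau}{\sqrt n}\psi(z),\qquad\mathbb E[m\mathbf 1_{D>u}]=\lambda\frac{v(x)}{\tau^2}.$$

**Proof:** We use the Berry–Esseen theorem in dimensions one and two [10]. For a normalized sum of $n$ independent copies of a bounded centred vector with nonsingular covariance, the probability of any convex set is within $O(n^{-1/2})$ of its Gaussian counterpart. The constant depends only on the bound and on the least eigenvalue of the covariance.

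By Hoeffding's inequality and (4), outside an event of probability $O(n^{-2})$ we have

$$\|m\|+|\bar Y|=O(\sqrt{(\log n)/n}),\qquad|D-\bar Y|=O((\log n)/n).$$

The Berry–Esseen theorem for $\bar Y$ then shows that $\{D>u\}$ and $\{\bar Y>u\}$ differ by an event of probability $O(n^{-1/2}\log n)$. This proves the first formula. Together with (4), it also allows us to replace $D$ by $\bar Y$ in the three expectations, at a cost $O(n^{-1}\log^{3/2}n)$.

Let $X$ be a bounded centred scalar function of one draw. We claim that

$$\mathbb E[\bar X\mathbf 1_{\bar Y>u}]=\frac{\operatorname{Cov}(X,Y)}{\tau\sqrt n}\phi(z)+O(n^{-1}\sqrt{\log n}).\tag{9}$$

Adding an independent random sign to $X$ changes neither side. It makes the covariance matrix of $(X,Y)$ uniformly nonsingular, with determinant at least $\tau^2$. The left side of (9) equals

$$\int_0^\infty\big[\mathbb P(\bar X>t,\bar Y>u)-\mathbb P(\bar X<-t,\bar Y>u)\big]\,dt.$$

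Use the Berry–Esseen theorem for $t\le C\sqrt{(\log n)/n}$, and Hoeffding's inequality and the Gaussian tail bound for larger $t$. The corresponding Gaussian integral is the main term in (9), which proves the claim.

Taking $X=Y$, and then the coordinates of $\xi$, gives the formulas for $\lambda$ and $m$. The same splitting of $\int_u^\infty\mathbb P(\bar Y>t)\,dt$, according to the size of $|t|$, gives the formula for $\mu$. ■

If all $f_i$ are convex and $x^*\in X^*$, we have the standard inequality

$$\frac1N\sum_i\|\nabla f_i(x)-\nabla f_i(x^*)\|^2\le2L(F(x)-F^*).\tag{10}$$

In particular $h_i=\nabla f_i(x^*)$ does not depend on the solution $x^*$. Denote the values of $\sigma,\tau,v(\cdot)$ on $X^*$ by $\sigma_*,\tau_*$ and

$$v=\frac1N\sum_i\|h_i\|^2h_i.$$

For the rest of Section 2 we make the following assumption.

**Assumption A:** The $f_i$ are convex, $X^*\ne\emptyset$, $v\ne0$ and $\alpha<1/L$. The tolerances are nonincreasing and $\varepsilon_k\asymp k^{-a}$, with $1<a\le2$.

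Note that $v\neq0$ implies $\sigma_*,\tau_*>0$. Asymptotic estimates below hold a.s. for large $k$, with constants that may depend on the trajectory. We put $\delta_k=k^{-a}\log^2k$.

**Lemma 2.5:** *Under Assumption A, $(\sigma_k,\tau_k,v_k)\to(\sigma_*,\tau_*,v)$. All sizes in (5) are of order $k^a$, and the trials of iteration $k$ satisfy $|D|=O(k^{-a/2}\sqrt{\log k})$. Moreover,*

$$\mathbb E_ke_k=-\Lambda_k\frac{v_k}{\tau_k^2}+O(\delta_k),\qquad\mathbb E_k\|e_k\|^2=O(k^{-a}),\qquad\Lambda_k=O(k^{-a/2}).\tag{11}$$

*Almost surely on the event $\sum\Lambda_k<\infty$, the iterates converge to a solution.*

**Proof:** The limits follow from Theorem 2.3 and (10). Lemma 2.2(b) gives $N_k\ge\sigma_{k-1}^2/(2\varepsilon_{k-1})$ eventually, and induction in (5) gives the upper bound on the sizes. The bound on $D$ follows from Lemma 2.2(c) and (4).

The sum of $m$ over all trials of an iteration has conditional mean zero. Hence

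$$\mathbb E_ke_k=-\mathbb E_k\sum m\mathbf 1_{D>u}.$$

Also $\|e_k\|^2\le\sum\|m\|^2$. Thus (11) follows from Lemmas 2.2(a) and 2.4.

For $x^*\in X^*$, nonexpansiveness of $T$ gives

$$\mathbb E_k\|x^{(k+1)}-x^*\|^2\le\|x^{(k)}-x^*\|^2-2\alpha(Tx^{(k)}-x^*)^T\mathbb E_ke_k+\alpha^2\mathbb E_k\|e_k\|^2.\tag{12}$$

The middle term is at most $\alpha\|\mathbb E_ke_k\|(1+\|x^{(k)}-x^*\|^2)$. If $\sum\Lambda_k<\infty$, Lemma 2.1 shows that $\|x^{(k)}-x^*\|$ converges. This holds simultaneously on a countable dense subset of $X^*$, and hence on all of $X^*$. We conclude as in Theorem 2.3. ■

We need one deterministic estimate. It rests on a discrete version of the regularizing inequality of Brezis for gradient flows [11, Chapter III].

**Lemma 2.6:** *Let $F$ be convex, $x^*\in X^*$ and $\alpha\le1/L$. For any sequence (2), put $\eta_k=\max_{k/2\le j<k}\|e_j\|$ and $\rho_k=\max_{j\le k}\|x^{(j)}-x^*\|$. Then*

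$$\|\nabla F(x^{(k)})\|=O\big(\eta_k\sqrt{\log k}+\rho_k/k\big).$$

**Proof:** We first show that, for all $x,y$ and $j\ge2$,

$$\|\nabla F(T^jx)\|^2\le\frac j{j-1}\left(\|\nabla F(y)\|^2+\frac{\|x-y\|^2}{\alpha^2j^2}\right).\tag{13}$$

Let $w_l=T^lx$ and $q_l=\nabla F(w_l)$. Nonexpansiveness shows that $\|q_l\|$ is nonincreasing. For $l<j$, smoothness and convexity give

$$F(w_l)-F(w_{l+1})\ge\alpha q_{l+1}^Tq_l+\frac\alpha2\|q_l-q_{l+1}\|^2\ge\alpha\|q_j\|^2.$$

Summing the standard inequality $2\alpha(F(w_{l+1})-F(y))\le\|w_l-y\|^2-\|w_{l+1}-y\|^2$ therefore yields

$$j(F(w_j)-F(y))+\frac{\alpha j(j-1)}2\|q_j\|^2\le\frac{\|x-y\|^2-\|w_j-y\|^2}{2\alpha}.$$

Now use $F(w_j)-F(y)\ge-\|\nabla F(y)\|\|w_j-y\|$ and maximize over $\|w_j-y\|$. This proves (13).

Let $J$ be the largest integer with $2^{J+1}\le k/2$. Set $k_i=k+2-2^i$ and, for $1\le i\le J$, set $y_i=T^{2^i}x^{(k_{i+1})}$. By nonexpansiveness, $\|y_i-x^{(k_i)}\|\le\alpha2^i\eta_k$. For $i<J$, inequality (13) with $y=y_{i+1}$ gives

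$$\|\nabla F(y_i)\|^2\le(1-2^{-i})^{-1}\big(\|\nabla F(y_{i+1})\|^2+4\eta_k^2\big).$$

With $y=x^*$ it gives $\|\nabla F(y_J)\|=O(\rho_k/k)$. The product of the factors $(1-2^{-i})^{-1}$ is bounded, $J=O(\log k)$, and $\|y_1-x^{(k)}\|\le2\alpha\eta_k$. The lemma follows. ■

### 2.4. Polynomial tolerances

The main step in the next proof shows that the mini batch cannot grow as required without producing a nonsummable bias. After that, the argument adapts the known principle that a slowly vanishing perturbation selects among minimizers [12,13].

**Theorem 2.7:** *Let Assumption A hold with $\varepsilon_k=\varepsilon_0(k+1)^{-a}$, $1<a\le2$. Let $X_v$ be the set of maximizers of $v^Tx$ over $X^*$. For every $x^{(0)}$, Algorithm 1 has the following properties.*

*(i) If $X_v$ is nonempty and bounded, then $\operatorname{dist}(x^{(k)},X_v)\to0$ a.s.*

*(ii) If $X_v$ is empty, then $\{x^{(k)}\}$ is a.s. unbounded.*

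**Proof:** We first prove that

$$\sum_k\Lambda_k=\infty\quad\text{a.s.}\tag{14}$$

Work on the event where the sum is finite. The iterates are then bounded, by Lemma 2.5. Since $a\le2$, Lemmas 2.2 and 2.6 give

$$\|x^{(k)}-x^{(k-1)}\|=O(k^{-a/2}\log k).$$

The function $\sigma$ is Lipschitz continuous, so the same bound holds for $|\sigma_k^2-\sigma_{k-1}^2|$.

The accepted trial of iteration $k-1$ satisfies $N_k\varepsilon_{k-1}\ge\sigma_{k-1}^2+D$. Hence

$$u_k\ge D+\sigma_{k-1}^2-\sigma_k^2-N_k(\varepsilon_{k-1}-\varepsilon_k).$$

The last term is $O(1/k)$, and thus $u_k^-=O(k^{-a/2}\log k)$.

On the other hand, apply (8) with $s=k^{-a/2}$. Its two probabilities are bounded away from zero by Lemma 2.4. So $u_k<0$ implies $\Lambda_k\ge ck^{-a/2}$, and in all cases $u_k^-=O(\Lambda_k\log k)$. By (7),

$$\mathbb E_k\Delta_k/\log k=O(\Lambda_k+\varepsilon_k).$$

It follows that $\sum_{k\ge2}\Delta_k/\log k<\infty$. But $N_k\asymp k^a$, so

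$$\frac{\Delta_k}{\log k}\ge c\,\frac{N_{k+1}-N_k}{N_k\log N_k}\ge c\,(\log\log N_{k+1}-\log\log N_k).$$

The right side has infinite sum. This contradiction proves (14).

(i) Let $P$ be the projection onto $X_v$, let $b=\max_{X^*}v^Tx$, and fix $r>0$. The convex function $\max\{F(y)-F^*,\,b-v^Ty\}$ is nonnegative and vanishes exactly on the compact set $X_v$. By compactness and convexity, it is at least $\eta\|y-Py\|$ whenever $\|y-Py\|\ge r$, for some $\eta>0$.

Put $y_k=Tx^{(k)}$. Since $F(y_k)\to F^*$, for all large $k$ we have

$$\|y_k-Py_k\|\ge r\quad\Longrightarrow\quad v^T(y_k-Py_k)\le-\eta\|y_k-Py_k\|.\tag{15}$$

Let $W(y)=((\|y-Py\|-r)^+)^2$. This is the squared distance to a convex set, so $\nabla W$ is 2-Lipschitz continuous. The vector $\nabla W(y)$ has length $2\sqrt{W(y)}$ and, when nonzero, direction $y-Py$. Also $W(y_k)\le W(x^{(k)})$. Expand $W(y_k-\alpha e_k)$ and use (11), (15) and $v_k/\tau_k^2\to v/\tau_*^2$. For large $k$ we obtain

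$$\mathbb E_kW(x^{(k+1)})\le(1+O(\delta_k))W(x^{(k)})-\frac{\alpha\eta}{\tau_*^2}\Lambda_k\sqrt{W(y_k)}+O(\delta_k).$$

By Lemma 2.1 and (14), $W(x^{(k)})$ converges and $\liminf W(y_k)=0$. Since $y_k-x^{(k)}\to0$, the limit is zero. Taking $r=1,1/2,1/3,\ldots$ proves (i).

(ii) Let $B$ be a closed ball, centred at the origin and of integer radius, which meets $X^*$. As $X_v=\emptyset$, there is $x^*\in X^*$ with $v^Tx^*>\max_{X^*\cap B}v^Tx$. On the event that all iterates lie in $B$, every limit point belongs to $X^*\cap B$. Hence $v_k^T(Tx^{(k)}-x^*)/\tau_k^2$ is eventually below a fixed negative number. Then (11), (12) and Lemma 2.1 give $\sum\Lambda_k<\infty$. By (14), this event has probability zero. ■

For additive noise the accumulated bias can be computed exactly.

**Theorem 2.8:** *Under the hypotheses of Theorem 2.7, suppose that $a<2$ and $f_i(x)=F(x)+h_i^Tx$. Then*

$$\frac1{\log^2k}\sum_{j<k}e_j\longrightarrow-\frac{a(2-a)}2\,\frac{\sigma_*^2}{\tau_*^2}\,v\quad\text{a.s.}$$

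*In particular, if $w^T\nabla F\equiv0$, then a.s.*

$$\frac{w^Tx^{(k)}}{\log^2k}\longrightarrow\frac{\alpha a(2-a)\sigma_*^2}{2\tau_*^2}\,w^Tv.$$

**Proof:** Here $\sigma$, $\tau$ and $v(\cdot)$ are constant. The martingale $\sum(e_j-\mathbb E_je_j)$ converges, because its conditional variances are summable. By (11), it suffices to prove

$$\sum_{j<k}\Lambda_j\sim\tfrac12a(2-a)\sigma^2\log^2k.\tag{16}$$

*The slack.* We have $N_k\varepsilon_{k-1}\ge\sigma^2-o(1)$. Also $N_k=\lceil S/\varepsilon_j\rceil$, where $j<k$ is the iteration of the latest rejection. This index tends to infinity, so $S=\sigma^2+o(1)$. Hence $u_k\to0$.

Fix $0<\eta<(2-a)/2$ and set $t_k=\sqrt{(2-a-\eta)\log k}$. Consider the iterations $j$ with $k-k^{1-a/2}\le j<k$. By Lemma 2.2(b), eventually they all have $N_j\ge ck^a$, with a deterministic $c>0$. Whenever this bound holds, Lemma 2.4 shows that the first trial of iteration $j$ satisfies $D>t_k\tau/\sqrt{N_j}$ with conditional probability at least

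$$Q(t_k)-O(k^{-a/2}\log k)\ge k^{-(1-a/2)+\eta/4}.$$

Here we used $a/2>1-a/2$. The probability that the size bound holds throughout the window and no such trial occurs is at most $\exp(-k^{\eta/4}/2)$. Thus a.s. such a trial exists for every large $k$.

Whether that trial is accepted or rejected, $N_k\ge(\sigma^2+D)/\varepsilon_j$. Since $\varepsilon_k/\varepsilon_j=1-O(k^{-a/2})$ and $N_k\ge N_j$, we get

$$u_k\sqrt{N_k}/\tau\ge t_k-O(1).\tag{17}$$

In particular $u_k>0$ eventually. Sizes and slacks increase within an iteration, so (17) bounds $z$ from below for every possible trial of iteration $k$.

*Comparison of bias and growth.* By Lemma 2.4, a trial with $z^2>(2-a+\eta)\log k$ has $\lambda+\mu=O(k^{-1-\eta/2}+\delta_k)$. For the other trials, use (17) and $\phi(z)/\psi(z)\sim z^2$. We obtain

$$|\Lambda_k-(2-a)M_k\log k|\le2\eta M_k\log k+r_k,\qquad\sum r_k<\infty.\tag{18}$$

*Total growth.* By (4), $\mathbb ED^2=O(1/n)$. Since $u_k>0$, (7) gives $\mathbb E_k\Delta_k^2=O(k^{-a})$. Martingale convergence and (7) then show that $\sum(\Delta_k-M_k)\log k$ converges. Finally,

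$$\Delta_k=u_{k+1}-u_k+N_{k+1}(\varepsilon_k-\varepsilon_{k+1})=u_{k+1}-u_k+\frac{a\sigma^2+o(1)}k.$$

Summation by parts and $u_k\to0$ yield $\sum_{1\le j<k}M_j\log j\sim\frac12a\sigma^2\log^2k$. Combine this with (18) and let $\eta\to0$ along a sequence to obtain (16). ■

For example, take $f_i(x)=Lx_1^2/2+c_ix_2$ with $(c_1,c_2,c_3)=(2,-1,-1)$. Then $X^*$ is the second coordinate axis, $\sigma_*^2=\tau_*^2=2$ and $v=(0,2)$. The iterates are a.s. unbounded for $1<a\le2$, and for $a<2$,

$$x_2^{(k)}\sim\alpha a(2-a)\log^2k\quad\text{a.s.}$$

Together with Theorem 2.3, this gives a sharp threshold. Among the summable tolerances $\varepsilon_0(k+1)^{-a}$, *the conclusion of [1, Theorem 2.3] holds for Algorithm 1 on every solvable convex problem if and only if $a>2$.*

### 2.5. Piecewise constant tolerances

The failure depends on how the tolerance decreases, and not only on its size. The following sequence is within a factor $2^a$ of the one in Theorem 2.7.

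**Theorem 2.9:** *Let Assumption A hold with $\varepsilon_k=\varepsilon_02^{-a\lfloor\log_2(k+1)\rfloor}$, $1<a\le2$. Then the iterates of Algorithm 1 converge a.s. to a solution.*

**Proof:** By Lemma 2.5, it suffices to show that $\sum\Lambda_k<\infty$. Call a maximal interval of constant tolerance a *stage*. The first iterations of the stages contribute a finite sum, by (11). Let $\mathcal K$ be the set of the remaining iterations.

By (6) and Lemma 2.2, $\rho_k=O(k^{1-a/2}\log^{3/2}k)$. Lemma 2.6 and convexity then give $F(x^{(k)})-F^*=O(k^{1-a}\log^3k)$. Fix $0<\gamma<(a-1)/2$. By (10) and Lemma 2.5, both $\sigma_k^2$ and all sample variances of iteration $k$ equal $\sigma_*^2+O(k^{-\gamma})$.

After the first iteration of a stage, we therefore have $n\varepsilon_k\ge\sigma_*^2-O(k^{-\gamma})$. Any later rejection in that stage produces a size with $n\varepsilon_k\le\sigma_*^2+O(k^{-\gamma})$. Thus $u_k^-=O(k^{-\gamma})$ on $\mathcal K$, and the sum of $\Delta_k$ over the part of $\mathcal K$ in stage $j$ is $O(2^{-\gamma j})$. Consequently

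$$\sum_{k\in\mathcal K}\Delta_k\log k<\infty.$$

For $k\in\mathcal K$, the event $\Delta_k\log k>1$ has conditional probability $O(k^{-2})$, by (7) and Lemma 2.2(c). All possible values of $\Delta_k$ are $O(1)$, by (5). Applying the conditional Borel–Cantelli lemma to $\min\{1,\Delta_k\log k\}$, and then (7), we get $\sum_{k\in\mathcal K}M_k\log k<\infty$.

Finally, $\phi(z)\le C\psi(z)\log k$ for $z\le2\sqrt{\log k}$, and $\phi(z)\le k^{-2}$ for larger $z$. Lemma 2.4 gives $\Lambda_k=O(M_k\log k+\delta_k)$, which completes the proof. ■

## 3. Examples and a lower bound

### 3.1. Binary classification

Consider the smooth hinge loss used in [1]. It is $\ell(t)=\frac12-t$ for $t\le0$, $\ell(t)=\frac12(1-t)^2$ for $0<t<1$, and $\ell(t)=0$ for $t\ge1$. Take nine examples, with

$$9F(x)=6\ell(x_1)+\ell(-x_1+2x_2)+2\ell(-x_1-x_2).$$

We have $\ell(t)\ge\frac12-t$, with equality exactly when $t\le0$. Hence $9F(x)\ge6\ell(x_1)+3x_1+\frac32$, and

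$$X^*=\{\tfrac12\}\times[-\tfrac12,\tfrac14].$$

The gradients $h_i$ are $(-\frac12,0)$ six times, $(1,-2)$ once and $(1,1)$ twice. Thus $v=(\frac{11}{12},-\frac23)$. For $\alpha<1/5$ and the tolerances of Theorem 2.7, Algorithm 1 converges a.s. to $(\frac12,-\frac12)$.

This is true even when it starts at the opposite end of $X^*$, however small $\alpha$ and $\varepsilon_0$ are. Under (3), by contrast, a run started at a solution satisfies $\mathbb E\|x^{(k)}-x^{(0)}\|^2\le\alpha^2\sum_j\varepsilon_j$, by (12).

### 3.2. Finite data sets

Suppose that the method switches permanently to exact gradients once the requested size reaches the size of the data set. The effects above then appear as the data set grows.

**Corollary 3.1:** *Repeat each component $R$ times, and let $x_R^\infty$ be the limit of the capped method. Couple all runs by using the same draws of the original components. In the setting of Theorem 2.7(i), $\operatorname{dist}(x_R^\infty,X_v)\to0$ a.s. as $R\to\infty$. In the setting of Theorem 2.8, with $w^T\nabla F\equiv0$,*

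$$\frac{w^Tx_R^\infty}{\log^2R}\longrightarrow\frac{\alpha(2-a)\sigma_*^2}{2a\tau_*^2}\,w^Tv\quad\text{a.s.}$$

**Proof:** The capped run agrees with Algorithm 1 until the iteration $K_R$ at which the cap is reached. By Lemma 2.5, $\log K_R\sim(\log R)/a$. The subsequent exact gradient iteration converges. It does not increase the distance to $X_v$ and does not change $w^Tx$. Now apply Theorems 2.7 and 2.8. ■

### 3.3. A case study: the optimality gap

Let $F$ be convex, $x^*\in X^*$, $\alpha<1/L$ and $\bar x^{(K)}=K^{-1}\sum_{k<K}x^{(k)}$. Under (3), summing the inequality in the proof of [1, Theorem 2.3] gives

$$\mathbb EF(\bar x^{(K)})-F^*\le\frac{\|x^{(0)}-x^*\|^2+\alpha^2\sum_k\varepsilon_k}{2\alpha(1-\alpha L)K}.$$

With the test, this uniform rate is lost by a polynomial factor. The example has almost symmetric noise, for which $\|v\|/\tau_*^2$ is large.

**Theorem 3.2:** *Fix $L$, $\alpha<1/L$, $N_0$ and $\varepsilon_k=\varepsilon_0(k+1)^{-a}$ with $1<a<2$. There is $c>0$ such that, for every large $K$, some problem (1) in dimension one, with convex components and $\sigma^2\le1$, has the following property. Algorithm 1, started at the unique solution, uses only sizes smaller than $N$ in its first $K$ iterations, and*

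$$\mathbb EF(x^{(K)})-F^*\ge cK^{1-a},\qquad\mathbb EF(\bar x^{(K)})-F^*\ge cK^{1-a}.$$

**Proof:** All constants in this proof are deterministic and independent of $K$. Let $\kappa=1/\lceil2\sqrt K\rceil$. Choose a multiple $N$ of $2/\kappa$ larger than $N_0+2/\varepsilon_K+1$, and signs $r_i\in\{-1,1\}$ with mean $-\kappa$. For $\theta>0$ to be fixed, set

$$f_i(x)=F(x)+(r_i+\kappa)x,\qquad F(x)=\begin{cases}Lx^2/2,&|x|\le\theta/L,\\ \theta|x|-\theta^2/(2L),&|x|>\theta/L.\end{cases}$$

Then $p\ge1/4$, $\sigma^2=1-\kappa^2$ and $Y_i=2\kappa\xi_i$. The errors $e_k$ do not depend on $\theta$. Also $S\le n/(n-1)\le2$, so the sizes stay below $N$.

By (4), $\mathbb E|D-2\kappa m|\le2/n$. Wald's identity gives

$$\mathbb E_ke_k=-\frac{\Lambda_k}{2\kappa}+O\Big(\frac1{\kappa N_k}\Big),\qquad|\mathbb E_ke_k|=O(N_k^{-1/2}).\tag{19}$$

By Lemma 2.2(b), the bound $N_k\ge\sigma^2/(2\varepsilon_{k-1})$ fails for $O(1)$ iterations in expectation. Since $\Lambda_k\ge0$,

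$$\sum_{k<K}\mathbb E\big[(\mathbb E_ke_k)^+\big]\le C+C\sum_{k\ge1}\min\{k^{-a/2},\sqrt K\,k^{-a}\}=O(K^{1/a-1/2})=o(K^{1-a/2}).\tag{20}$$

The same lemma shows that, with probability $1-O(1/K)$, some accepted trial in the iterations $K/16\le j<\lfloor K/8\rfloor$ is not undersized. Call this event $\mathcal G$. On $\mathcal G$, all possible sizes in iterations $K/8\le j<K$ are of order $K^a$.

We claim that $u_k<0$ on $\mathcal G$ for $K/2\le k<K$. The size $N_k$ was set by a rejection in some iteration $j<k$. If $j<K/8$, then $S\le2$ gives $N_k\varepsilon_k\le\frac12+o(1)<\sigma^2$. Otherwise $S\le1+O(K^{-a})$, and

$$N_k\varepsilon_k\le\frac{\varepsilon_k}{\varepsilon_{k-1}}+O(K^{-a})\le1-\frac1K+O(K^{-a})<1-\kappa^2.$$

This proves the claim.

For sizes $n\asymp K^a$ we have $\kappa\sqrt n\to\infty$. By (4) and the Berry–Esseen theorem, the distribution function of $\sqrt nD/(2\kappa)$ tends to the standard normal one, uniformly over these sizes. Apply (8) with $s=\kappa K^{-a/2}$, which exceeds $\varepsilon_k$ for large $K$. It gives $\Lambda_k\ge c'\kappa K^{-a/2}$. The error in the first formula of (19) is $O(K^{1/2-a})=o(K^{-a/2})$. Hence, for some $c_1>0$,

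$$\mathbb E_ke_k\le-c_1K^{-a/2}\quad\text{on }\mathcal G,\qquad K/2\le k<K.\tag{21}$$

Choose $\theta=c_1K^{-a/2}/32$. Since $|F'|\le\theta$ and $x^{(0)}=0$, (20) and (21) give, uniformly for $k\le K$,

$$\mathbb Ex^{(k)}\ge\alpha c_1K^{-a/2}\big[(k-K/2)^+-K/32-o(K)\big].$$

Thus both $\mathbb Ex^{(K)}$ and $\mathbb E\bar x^{(K)}$ are at least $\alpha c_1K^{1-a/2}/16$ for large $K$. The result follows from $F(x)\ge\theta x-\theta^2/(2L)$ and $F^*=0$. ■

## 4. Conclusions

Redrawing the mini batch until its sample variance passes a test keeps the gradient errors square summable, but it makes them biased. The stationarity theorem of [1] survives. Its theorem on convergence of the iterates extends to the summable tolerances $\varepsilon_0(k+1)^{-a}$ exactly when $a>2$. For $1<a\le2$ and convex components, a nonzero third moment of the gradients at the optimum drives the iterates along the solution set, and freezing the tolerance on dyadic blocks makes the bias summable. For $1<a<2$ the test also worsens the worst-case optimality gap polynomially.

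The geometric tolerances used in the experiments of [1] satisfy $\sum\sqrt{\varepsilon_k}<\infty$, so Theorem 2.3 covers them when the learning rate is constant. Sampling without replacement and the interaction with an active line search are not treated here.
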